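\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\bj}{\mathbf j}
\newcommand{\bl}{{\boldsymbol\lambda}}
\DeclareMathOperator{\osc}{osc}

\title[Learning the Feynman--Kac operator from one path per input]{Minimax rates for learning the Feynman--Kac operator from one path per input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the learning of the map from the potential of a backward parabolic Cauchy problem on $\R^n$ to the value of the solution at one point. Each of the $N$ training inputs is labelled by a single Feynman--Kac sample, and the learner sees only inputs and labels. The worst case is taken over uniformly elliptic equations with Lipschitz diffusion matrix, bounded drift and final datum of at most exponential growth. For potentials in a ball of $C^m$ with fixed compact support, we show that the minimax squared error is $N^{-\rho+o(1)}$ and compute $\rho$ in three cases. For the mean square error, with training and test inputs drawn from the same least favourable distribution, $\rho=(2m+n+2)/(2m+2n+2)$. Least squares over sparse one-layer Fr\'echet networks attains this exponent. If the training potentials may be any continuous functions with a fixed bound and support, the exponent rises to $\min\{1,(2m+n+2)/(2n+2)\}$. The whole operator is then learned with the exponent of a single Monte Carlo evaluation if and only if $m\ge n/2$. For the error uniformly over the ball, with the same freedom, $\rho=\min\{1,(m+1)/(n+1)\}$. The lower bounds hold for the actual law of the labels, without added noise.
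\end{abstract}

\maketitle

\section{Introduction}

In this paper we determine how many simulated paths it takes to learn the solution of a backward parabolic Cauchy problem as a function of its potential. For a diffusion $X$ in $\R^n$ and a final datum $\phi$, the map in question is
\begin{equation}\label{eq:F}
F(c)=\EE\left[\phi(X_T)\exp\left(\int_0^Tc(X_t)\,dt\right)\right].
\end{equation}
\citet{BDG24} prove that $F$ is continuous on suitable Sobolev spaces, so that the Fr\'echet networks of \citet{BDG23} approximate it on compact sets. They also train such a network without solving a single equation. They draw $N$ potentials from a measure $\mu$, simulate one path for each, take the random variable inside the expectation \eqref{eq:F} as the label, and minimise the squared loss. Their experiment uses five million labels for a five dimensional family of potentials. It is left open how the error depends on $N$ for an infinite dimensional family, and whether the $N$ paths could be put to better use.

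We answer both questions for potentials in a ball of $C^m$, $m>0$, with fixed compact support. We compare all procedures that, like regression, see only inputs and labels. They are judged by their worst error over uniformly elliptic equations with Lipschitz diffusion matrix, bounded drift and $\abs{\phi(x)}\le e^{\abs x}$. Theorem \ref{thm:main} shows that the best squared error is $N^{-\rho+o(1)}$, with the following exponents.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|l|}
\hline
Error & Training potentials & Exponent $\rho$\\
\hline
$L^2(\mu)$, worst $\mu$ & drawn from $\mu$ & $\rho_1=\frac{2m+n+2}{2m+2n+2}$\\
$L^2(\mu)$, worst $\mu$ & free, with fixed bound and support & $\rho_2=\min\bigl\{1,\frac{2m+n+2}{2n+2}\bigr\}$\\
uniform on the ball & free, with fixed bound and support & $\rho_3=\min\bigl\{1,\frac{m+1}{n+1}\bigr\}$\\
\hline
\end{tabular}
\end{center}

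The exponent $\rho_1$ is attained by least squares over sparse one-layer networks with the activation function of \citet{BDG24}. Thus their architecture and loss are optimal for their data. Their way of generating the data is not, because $\rho_2>\rho_1$ for all $m$ and $n$. It is better to train on potentials that are rougher than those on which the network will be used. When $m\ge n/2$, this yields the whole operator with the exponent that Monte Carlo simulation has for one potential. Finally, $\rho_1$ and $\rho_2$ exceed $1/2$ in every dimension, whereas $\rho_3\to0$ as $n\to\infty$ for fixed $m$. The uniform norm, in which universal approximation theorems are stated, therefore has a curse of dimensionality that the mean square error does not have.

Training on single-path labels goes back to \citet{Beck21}. Its generalisation error is analysed by \citet{BGJ20} for one equation and by \citet{BDGr20} for finitely many parameters, and \citet{Tepakbong26} combine noisy Feynman--Kac labels with a residual loss. For infinite dimensional inputs, statistical lower bounds have mainly been sought for operator classes defined by regularity. Lipschitz and finitely differentiable operators in general admit no algebraic rates (see \citealp{KLM24}, and \citealp{Liu26} for sharp Lipschitz rates under product measures). Holomorphic operators do (see \citealp{RWZ24} for upper bounds, \citealp{HWZ26} for minimax results, and the survey of \citealp{BFN26}). A lower bound over such a class says nothing about a particular family of solution operators, nor about noise that is produced by the equation itself. We are not aware of an earlier matching pair of bounds for \eqref{eq:F}.

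Our upper bounds also go beyond what the general approximation theory gives. For inputs of H\"older smoothness $m$, it provides approximation with $D$ terms at rates up to $D^{-m/n}$; see \citet{BCM17} for elliptic equations with wavelet expansions, and \citet{LZ26} for widths under holomorphic maps. Balancing this against a variance $D/N$ leads to the exponent $2m/(2m+n)$, which is smaller than $\rho_1$ and tends to zero with the dimension. Moreover, we do not assume that $\mu$ is a product measure.

The upper bounds rest on an $\ell^1$ estimate for the Taylor coefficients of $F$ in a wavelet basis, which gains almost one derivative in every variable at once. Its proof uses the one-step Gaussian approximation of \citet{FP10} and \citet{DR14}, and we apply it through Maurey's sampling argument as in \citet{Barron93}. That rough training inputs help is known for linear problems (\citealp{CH06}; \citealp{dHKNS23}). Here we separate the multi-homogeneous parts of a nonlinear map by randomising the amplitude of each wavelet level. In contrast to the multilevel method of \citet{Heinrich01}, no path is used for more than one input. For the lower bounds we deform Brownian motion by small diffeomorphisms, and use a last exit decomposition to bound the information in one label.

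The paper is organised as follows. Section \ref{sect:nn} collects what we need about networks and least squares. In Section \ref{sect:sparse} we state the main theorem and prove the $\ell^1$ estimate. The upper bounds are proved in Section \ref{sect:upper} and the lower bounds in Section \ref{sect:lower}. Section \ref{sect:dim} adds two estimates with explicit dependence on the dimension and lists what remains open.

\section{A short account of one-layer networks and least squares}\label{sect:nn}

A neuron of a Fr\'echet network is a map $c\mapsto\ell(\sigma(Ac+\beta))$, with a linear functional $\ell$, a linear operator $A$ and a vector $\beta$. \citet{BDG24} take $\sigma(x)=\varsigma(\psi(x))z$, where $\psi$ is a fixed functional, $z$ a fixed vector, and
\[
\varsigma(y)=\max\{0,1-e^{-y}\}.
\]
Every continuous linear functional has the form $\psi\circ A$. Hence, if $\xi=\xi(c)\in\R^d$ is a vector of basis coefficients of $c$, then
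\begin{equation}\label{eq:net}
\mathcal N(\xi)=\sum_i w_i\,\varsigma(l_i\cdot\xi+\vartheta_i),\qquad w_i,\vartheta_i\in\R,\quad l_i\in\R^d,
\end{equation}
is a one-layer Fr\'echet network.

Throughout, $N$ is the sample size and may be assumed large. We write $A\lessapprox B$ if $A\le N^{o(1)}B$ as $N\to\infty$, uniformly in the equation, the input distribution and all indices. The letter $C$ denotes constants with the same uniformity. For a polynomial $p$, let $\abs p_1$ be the sum of the absolute values of its coefficients. We put
\[
K=\lceil4\log N/\log\log N\rceil,
\]
so that $C^K\lessapprox1$ and $K!=N^{4+o(1)}$.

Let $\mathfrak N_M$ be the set of networks \eqref{eq:net} with at most $M$ nonzero parameters, each an integer multiple of $2^{-\lceil\log^2N\rceil}$ of modulus at most $2^{\lceil\log^2N\rceil}$. If $d,M\le N^C$, then $\log\#\mathfrak N_M\lessapprox M$.

\begin{proposition}\label{prop:net}
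Let $p$ be a polynomial of degree at most $K$, with at most $D\le N^C$ terms and $\abs p_1\lessapprox1$. Put $M=(K+2)2^KD\lessapprox D$. Then some $\mathcal N\in\mathfrak N_M$ satisfies $\abs{\mathcal N-p}\le N^{-1}$ on $[-1,1]^d$.
\end{proposition}

\begin{proof}
A constant is one neuron. For $1\le k\le K$, a monomial $\xi_1\cdots\xi_k$, where variables may repeat, differs by at most $CKN^{-2}$ from
\[
\prod_{i=1}^kN\sinh(\xi_i/N)=-e\,(N/2)^k\sum_{z\in\{-1,1\}^k}z_1\cdots z_k\,\varsigma\Bigl(1-\frac1N\sum_{i=1}^kz_i\xi_i\Bigr).
\]
Summing over the terms of $p$ gives a network with error $\lessapprox N^{-2}$ and parameters of size $\exp(o(\log^2N))$. Since $\varsigma$ is bounded and Lipschitz, rounding the parameters adds $o(N^{-1})$.
\end{proof}

We shall use two classical facts. The first is Maurey's argument (see \citealp{Barron93}). Given a polynomial $p$, a probability measure $\pi$ on $[-1,1]^d$ and $D\in\N$, there is a combination $p_D$ of at most $D$ monomials of $p$ such that
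\begin{equation}\label{eq:maurey}
\abs{p_D}_1\le\abs p_1,\qquad \norm{p-p_D}_{L^2(\pi)}^2\le\abs p_1^2/D.
\end{equation}
One obtains it by sampling monomials in proportion to the moduli of their coefficients.

The second is the oracle inequality for least squares (see \citealp[Ch.~11]{GKKW02}). Let $(Z_i,Y_i)_{i\le N}$ be i.i.d.\ with $Z_i\sim\pi$ and $\abs{Y_i}\le B$, and let $g_*(z)=\EE[Y_1\mid Z_1=z]$. Let $\mathcal G$ be a finite set of functions bounded by $B$. A minimiser $\hat g$ of $\sum_i(Y_i-g(Z_i))^2$ over $\mathcal G$ satisfies, with an absolute constant,
\begin{equation}\label{eq:ls}
\EE\norm{\hat g-g_*}^2_{L^2(\pi)}\le C\left(\min_{g\in\mathcal G}\norm{g-g_*}^2_{L^2(\pi)}+\frac{B^2\log(2\#\mathcal G)}N\right).
\end{equation}

\section{A sparsity analysis of the Feynman--Kac operator}\label{sect:sparse}

We first describe the learning problem and state the main result. We then expand the solution map in the wavelet coefficients of the potential.

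\subsection{The Cauchy problem and the training data}

Fix $n\in\N$, $T>0$, $\Lambda>1$ and a real number $m>0$. We consider
\[
\partial_tu+\frac12\sum_{i,j=1}^na_{ij}(x,t)\partial^2_{ij}u+\sum_{i=1}^nb_i(x,t)\partial_iu+c(x)u=0\quad\text{in }\R^n\times[0,T),\qquad u(\cdot,T)=\phi .
\]

\begin{assumption}\label{ass}
The functions $a$ and $b$ are locally Lipschitz, $\phi$ is continuous, and:
\begin{enumerate}
\item[(i)] $a$ is symmetric, $\Lambda^{-1}I\le a\le\Lambda I$, and $\abs{a(x,t)-a(y,t)}\le\Lambda\abs{x-y}$;
\item[(ii)] $\abs{b(x,t)}\le\Lambda$;
\item[(iii)] $\abs{\phi(x)}\le e^{\abs x}$.
\end{enumerate}
\end{assumption}

Let $X$ solve $dX_t=b(X_t,t)\,dt+\eta(X_t,t)\,dW_t$ with $\eta=a^{1/2}$ and $X_0=0$. Then \eqref{eq:F} is the Feynman--Kac representation of $u(0,0)$. We denote by $\mathcal F$ the set of all triples $(a,b,\phi)$ satisfying Assumption \ref{ass}.

Let $\mathcal K_m$ consist of the functions supported in $[-1,1]^n$ whose $C^m$ norm is at most one. Here $C^m$ is the H\"older space $C^{k,m-k}$ with $k=\lceil m\rceil-1$. Let $\mathcal V\supset\mathcal K_m$ consist of the continuous functions $v$ supported in $[-2,2]^n$ with $\abs v\le1$.

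The data are $N$ pairs $(v_i,Y_i)$ with $v_i\in\mathcal V$ and
\begin{equation}\label{eq:label}
Y_i=\phi(X^i_T)\exp\left(\int_0^Tv_i(X^i_t)\,dt\right),
\end{equation}
where each $X^i$ is a fresh independent copy of $X$. A \emph{design} chooses each $v_i$ as a measurable function of the earlier pairs and of auxiliary randomness. An \emph{estimator} $\hat F$ is computed from the pairs and the auxiliary randomness. Neither has access to $(a,b,\phi)$ or to the paths. With $\mu$ ranging over the probability measures on $\mathcal K_m$, we define
\begin{align*}
\mathcal R_1(N)&=\sup_\mu\ \inf_{\hat F}\ \sup_{\mathcal F}\ \EE\lVert\hat F-F\rVert^2_{L^2(\mu)},\qquad v_1,\dots,v_N\text{ i.i.d.\ with law }\mu,\\
\mathcal R_2(N)&=\sup_\mu\ \inf_{\text{design},\,\hat F}\ \sup_{\mathcal F}\ \EE\lVert\hat F-F\rVert^2_{L^2(\mu)},\\
\mathcal R_3(N)&=\inf_{\text{design},\,\hat F}\ \sup_{\mathcal F}\ \EE\sup_{c\in\mathcal K_m}\lvert\hat F(c)-F(c)\rvert^2 .
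\end{align*}

\begin{theorem}\label{thm:main}
Let
\[
\rho_1=\frac{2m+n+2}{2m+2n+2},\qquad\rho_2=\min\left\{1,\frac{2m+n+2}{2n+2}\right\},\qquad\rho_3=\min\left\{1,\frac{m+1}{n+1}\right\}.
\]
There is $C=C(n,m,T,\Lambda)$, and for each $\varepsilon>0$ a constant $C_\varepsilon=C_\varepsilon(n,m,T,\Lambda)$, such that
\[
C^{-1}N^{-\rho_i}\le\mathcal R_i(N)\le C_\varepsilon N^{-\rho_i+\varepsilon},\qquad i=1,2,3,\quad N\in\N.
\]
The first upper bound is attained by least squares over a class $\mathfrak N_M$ that does not depend on $\mu$, with labels and outputs clipped. The other two are attained by one-layer networks and designs with i.i.d.\ inputs.
\end{theorem}

\subsection{The solution map in a wavelet basis}

Fix $s\in(1/2,1)$. In this subsection and in Section \ref{sect:upper}, constants may depend on $s$.

We use a tensor product basis of compactly supported orthonormal $C^1$ wavelets with $M_0\ge\max\{m+1,2/(1-s)\}$ vanishing moments (see \citealp{Meyer92}). The coarsest scale is chosen so that all supports have diameter at most one. Level $0$ consists of the scaling functions and levels $j\ge1$ of the wavelets. Let $\psi_\lambda$, $\lambda\in I_j$, be the functions of level $j$ whose support meets $[-1,1]^n$, rescaled so that $\norm{\psi_\lambda}_\infty=1$.

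These functions are supported in $[-2,2]^n$. Within level $j$, the supports have bounded overlap and diameter at most $C2^{-j}$, and we have $\abs{\nabla\psi_\lambda}\le C2^j$ and $\#I_j\le C2^{jn}$. Every $c\in\mathcal K_m$ has the expansion
\begin{equation}\label{eq:wav}
c=\sum_{j\ge0}C_02^{-jm}\sum_{\lambda\in I_j}\xi_\lambda(c)\psi_\lambda,\qquad\abs{\xi_\lambda(c)}\le1,
\end{equation}
where $C_0$ is a constant and $\xi_\lambda(c)$ is a fixed multiple of $\int c\,\psi_\lambda\,dx$.

Let $P_{t,t'}$ be the transition operators of the diffusion. Under Assumption \ref{ass} their kernels satisfy, with $d=t'-t>0$,
\begin{equation}\label{eq:heat}
p(t,x;t',y)+\sqrt d\,\abs{\nabla_xp(t,x;t',y)}\le Cd^{-n/2}e^{-\abs{x-y}^2/(Cd)},
\end{equation}
where $C$ depends only on $n,T,\Lambda$ (see \citealp[Thm.~1.2]{MPZ21}). We begin by showing that these operators damp a wavelet level.

\begin{proposition}\label{prop:damp}
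Let $g=\sum_{\lambda\in I_j}z_\lambda\psi_\lambda$ with $\abs{z_\lambda}\le1$. Then, for $0\le t<t'\le T$,
\[
\norm{P_{t,t'}g}_\infty\le C2^{-js}(t'-t)^{-s/2}.
\]
\end{proposition}

\begin{proof}
Put $h=2^{-j}$, $d=t'-t$ and $\alpha=h/\sqrt d$. Since $\abs g\le C$ and $d\le T$, we may assume $j\ge1$ and $\alpha<1$. Let $\delta=d\alpha^{1+s}\le d$. Start the diffusion at time $t$ from any point, and set
\[
\tilde X=X_{t'-\delta}+\int_{t'-\delta}^{t'}\eta(X_{t'-\delta},r)\,dW_r .
\]
As $b$ is bounded and $\eta$ is bounded and Lipschitz in $x$, the It\^o isometry gives $\EE\lvert X_{t'}-\tilde X\rvert\le C\delta$. Hence
\[
\lvert\EE g(X_{t'})-\EE g(\tilde X)\rvert\le C\delta/h=C\sqrt d\,\alpha^s .
\]
Given $X_{t'-\delta}$, the variable $\tilde X$ has a Gaussian density $\varphi$ with covariance between $\Lambda^{-1}\delta I$ and $\Lambda\delta I$. Note that $h^2/\delta=\alpha^{1-s}<1$. Subtracting from $\varphi$ its Taylor polynomial of degree $M_0-1$ on each support, we find
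\[
\sum_{\lambda\in I_j}\abs{\int\psi_\lambda\varphi\,dx}\le C(h/\sqrt\delta)^{M_0}=C\alpha^{(1-s)M_0/2}\le C\alpha .
\]
Thus $\lvert\EE g(\tilde X)\rvert\le C\alpha^s$, and the claim follows.
\end{proof}

For $\bj=(j_1,\dots,j_k)\in\N_0^k$ we write $\abs\bj=j_1+\dots+j_k$ and $I_\bj=I_{j_1}\times\dots\times I_{j_k}$. For $\bl\in I_\bj$ we define
\[
\beta_\bl=\int_{0<t_1<\dots<t_k<T}\EE\Bigl[\phi(X_T)\prod_{i=1}^k\psi_{\lambda_i}(X_{t_i})\Bigr]dt_1\cdots dt_k,
\qquad
G_\bj(\xi)=\sum_{\bl\in I_\bj}\beta_\bl\,\xi_{\lambda_1}\cdots\xi_{\lambda_k}.
\]
For $k=0$ we put $G_\emptyset=\EE\phi(X_T)$. The next estimate is the basis of all three upper bounds.

\begin{proposition}\label{prop:l1}
For all $k\ge1$ and $\bj\in\N_0^k$,
\[
\sum_{\bl\in I_\bj}\abs{\beta_\bl}\le C^{k+1}2^{-s\abs\bj}.
\]
\end{proposition}

\begin{proof}
Let $z_\bl$ be the sign of $\beta_\bl$. Fix $0=t_0<t_1<\dots<t_{k+1}=T$ and put $d_i=t_{i+1}-t_i$. Define functions by backward recursion:
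\[
w_{\lambda_1\dots\lambda_k}=z_\bl P_{t_k,T}\phi,\qquad
w_{\lambda_1\dots\lambda_{i-1}}=P_{t_{i-1},t_i}\sum_{\lambda_i\in I_{j_i}}\psi_{\lambda_i}w_{\lambda_1\dots\lambda_i}.
\]
By the Markov property, $\sum_\bl\abs{\beta_\bl}$ is the integral of $w_\emptyset(0)$ over $t_1,\dots,t_k$. Let $M_i$ be the supremum of $\abs w+\sqrt{d_i}\abs{\nabla w}$ over $[-2,2]^n$ and over all the functions $w$ with $i$ indices. From \eqref{eq:heat} and the growth bound on $\phi$ we get $M_k\le C$.

Fix $\lambda_1,\dots,\lambda_{i-1}$ and abbreviate $w_\lambda=w_{\lambda_1\dots\lambda_{i-1}\lambda}$. Choose a point $x_\lambda$ in the support of each $\psi_\lambda$, $\lambda\in I_{j_i}$, and split
\[
\sum_\lambda\psi_\lambda w_\lambda=\sum_\lambda w_\lambda(x_\lambda)\psi_\lambda+\sum_\lambda\bigl(w_\lambda-w_\lambda(x_\lambda)\bigr)\psi_\lambda=:g_0+g_1 .
\]
By the bounded overlap of the supports,
\[
\norm{g_1}_\infty\le CM_i\min\{1,2^{-j_i}d_i^{-1/2}\}\le CM_i2^{-sj_i}d_i^{-s/2}.
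\]
Let $\bar t$ be the midpoint of $[t_{i-1},t_i]$. Proposition \ref{prop:damp} gives $\lVert P_{\bar t,t_i}g_0\rVert_\infty\le CM_i2^{-sj_i}d_{i-1}^{-s/2}$. We now apply $P_{t_{i-1},\bar t}$ to $P_{\bar t,t_i}(g_0+g_1)$ and use \eqref{eq:heat}. Since all gaps are at most $T$, this yields
\[
M_{i-1}\le CM_i2^{-sj_i}\bigl(d_{i-1}^{-s/2}+d_i^{-s/2}\bigr)\le CM_i2^{-sj_i}(d_{i-1}d_i)^{-s/2}.
\]
Each gap occurs in at most two of these inequalities. Therefore
\[
\abs{w_\emptyset(0)}\le C^{k+1}2^{-s\abs\bj}\prod_{i=0}^kd_i^{-s}.
\]
As $s<1$, the product is integrable over the simplex, with integral
\[
T^{(k+1)(1-s)-1}\,\frac{\Gamma(1-s)^{k+1}}{\Gamma((k+1)(1-s))}\le C^{k+1}.\qedhere
\]
\end{proof}

Put $J=\lceil8\log_2N\rceil$, and let $\mathcal J$ be the set of tuples $\bj$ of length $0\le k\le K$ with $\abs\bj\le J$. We have $K\log(1+J/K)=o(\log N)$. Consequently, for $\bj\in\mathcal J$,
\begin{equation}\label{eq:count}
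\#\mathcal J\le(K+1)\binom{J+K}K\lessapprox1,\qquad\prod_i(1+j_i)\le(1+J/K)^K\lessapprox1,
\end{equation}
and
\begin{equation}\label{eq:block}
\#I_\bj\lessapprox2^{n\abs\bj},\qquad\abs{G_\bj}_1\lessapprox2^{-s\abs\bj}.
\end{equation}

\begin{corollary}\label{cor:exp}
Let $v=\sum_j\omega_j\sum_{\lambda\in I_j}\xi_\lambda\psi_\lambda$ with $\abs{\xi_\lambda}\le1$ and $\sum_j\abs{\omega_j}\le C$. Then, uniformly in such $v$ and over $\mathcal F$,
\[
F(v)=\sum_{\bj\in\mathcal J}\omega_{j_1}\cdots\omega_{j_k}G_\bj(\xi)+O(N^{-2}).
\]
\end{corollary}

\begin{proof}
Expand the exponential in \eqref{eq:F}. Since $\norm v_\infty\le C$, the terms of degree above $K$ contribute at most $C^K/K!=N^{-4+o(1)}$. The term of degree $k$ equals $\sum_{\bj\in\N_0^k}\omega_{j_1}\cdots\omega_{j_k}G_\bj(\xi)$. By Proposition \ref{prop:l1}, the tuples with $k\le K$ and $\abs\bj>J$ contribute at most $C^K2^{-sJ}\le N^{-4+o(1)}$.
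\end{proof}

\section{A construction of the estimators}\label{sect:upper}

In this section we prove the upper bounds in Theorem \ref{thm:main}. Only the variables $\xi_\lambda$ of level at most $J$ are used, and there are at most $N^C$ of them.

We clip all labels to $[-B,B]$, where $B=\exp((\log N)^{2/3})\lessapprox1$, and write $\bar Y$ for a clipped label. We have $\abs Y\le e^{T+\abs{X_T}}$, and $X_T$ has Gaussian tails by \eqref{eq:heat}. Hence
\begin{equation}\label{eq:clip}
\EE[\bar Y\mid v]=F(v)+O(N^{-2}),\qquad v\in\mathcal V.
\end{equation}

\subsection{Training on the test distribution}

Define $\ell_*>0$ by $2^{(2m+2n+2s)\ell_*}=N$, and let $D=\lceil2^{n\ell_*}\rceil$. By \eqref{eq:wav} and Corollary \ref{cor:exp},
\begin{equation}\label{eq:test}
F(c)=\sum_{\bj\in\mathcal J}C_0^k2^{-m\abs\bj}G_\bj(\xi(c))+O(N^{-2}),\qquad c\in\mathcal K_m .
\end{equation}
By \eqref{eq:count} and \eqref{eq:block}, the tuples with $\abs\bj\le\ell_*$ contribute $\lessapprox D$ monomials, and we keep all of them. The other tuples add up to a polynomial $p$ with $\abs p_1\lessapprox2^{-(m+s)\ell_*}$. We replace it by $p_D$ from \eqref{eq:maurey}, taking for $\pi$ the law of $\xi(c)$ under $\mu$. Proposition \ref{prop:net} now provides $M\lessapprox D$, independent of $\mu$ and of the equation, such that
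\[
\min_{\mathcal N\in\mathfrak N_M}\norm{\mathcal N\circ\xi-F}^2_{L^2(\mu)}\lessapprox2^{-(2m+2s+n)\ell_*}\le D/N .
\]
Clipping the networks to $[-B,B]$ does not increase this error, because $\abs F\le C\le B$. Let $\hat F$ be the least squares estimator over the clipped networks. By \eqref{eq:ls} and \eqref{eq:clip},
\[
\EE\lVert\hat F-F\rVert^2_{L^2(\mu)}\lessapprox D/N\lessapprox N^{-\frac{2m+n+2s}{2m+2n+2s}} .
\]
Taking $s$ close to $1$ gives the upper bound for $\mathcal R_1$.

\subsection{Training on rough potentials}

Let $\xi$ be a random vector with entries in $[-1,1]$ and a law $\pi$ to be chosen below. Let $\tau_0,\dots,\tau_J$ be uniform on $[-1,1]$, independent of each other and of $\xi$. The training potentials are independent copies of
\begin{equation}\label{eq:design}
v=\sum_{j=0}^J\tau_j\omega_j\sum_{\lambda\in I_j}\xi_\lambda\psi_\lambda,\qquad\omega_j=\frac{\omega_0}{(1+j)^2},
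\end{equation}
where the constant $\omega_0>0$ is so small that $v\in\mathcal V$. In comparison with \eqref{eq:wav}, the geometric decay across levels has been removed and each level has been given a random amplitude.

For $\nu\in\N_0^{J+1}$ put $\abs\nu=\sum_j\nu_j$ and $\ell(\nu)=\sum_jj\nu_j$. Let $\mathcal M$ be the set of $\nu$ with $\abs\nu\le K$ and $\ell(\nu)\le J$. It is downward closed, and $\#\mathcal M\le\#\mathcal J\lessapprox1$. Let $H_\nu$ be the sum of the $G_\bj$ over the tuples in which each level $j$ occurs $\nu_j$ times. By \eqref{eq:block}, $H_\nu$ is a combination of a known set of $\lessapprox2^{n\ell(\nu)}$ monomials, and $\abs{H_\nu}_1\lessapprox2^{-s\ell(\nu)}$.

\begin{proposition}\label{prop:blocks}
Define $\ell_*$ by $2^{(2n+2s)\ell_*}=N$. From the design \eqref{eq:design} one can compute, for every $\nu\in\mathcal M$, a combination $\hat H_\nu$ of the same monomials, with $\lvert\hat H_\nu\rvert_1\lessapprox1$ and
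\[
\EE\lVert\hat H_\nu-H_\nu\rVert^2_{L^2(\pi)}\lessapprox2^{n\min\{\ell(\nu),\ell_*\}}/N .
\]
\end{proposition}

\begin{proof}
By Corollary \ref{cor:exp} and \eqref{eq:clip},
\[
\EE[\bar Y\mid\xi,\tau]=\sum_{\nu\in\mathcal M}\tau^\nu\omega^\nu H_\nu(\xi)+O(N^{-2}).
\]
Let $L_{\nu'}(\tau)=\sum_{\nu}l_{\nu'\nu}\tau^\nu$ be the tensor Legendre polynomials, orthonormal for the law of $\tau$. They satisfy $\abs{L_{\nu'}}_1\le C^{\abs{\nu'}}$. As $\mathcal M$ is downward closed, the $L_{\nu'}$ with $\nu'\in\mathcal M$ span the same space as the $\tau^\nu$ with $\nu\in\mathcal M$. Put
\[
Q_\nu=\sum_{\nu'\in\mathcal M}l_{\nu'\nu}L_{\nu'}.
\]
For a polynomial $p$ in that space, $\EE[Q_\nu(\tau)p(\tau)]$ is the coefficient of $\tau^\nu$ in $p$. Moreover $\abs{Q_\nu(\tau)}\lessapprox1$, and $\omega^{-\nu}\lessapprox1$ by \eqref{eq:count}. So the modified labels $Y^{(\nu)}=\omega^{-\nu}Q_\nu(\tau)\bar Y$ satisfy
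\[
\lvert Y^{(\nu)}\rvert\lessapprox1,\qquad\EE[Y^{(\nu)}\mid\xi]=H_\nu(\xi)+O(N^{-1}).
\]

We regress $Y^{(\nu)}$ on $\xi$ by least squares. The candidates are the combinations of the monomials of $H_\nu$ that have coefficients in $N^{-2}\mathbb Z$ and obey our bound on $\abs{H_\nu}_1$. If $\ell(\nu)>\ell_*$, we allow only $D=\lceil2^{n\ell_*}\rceil$ nonzero terms. In either case the logarithm of the number of candidates is $\lessapprox2^{n\min\{\ell(\nu),\ell_*\}}$.

Rounding coefficients towards zero causes an error $\lessapprox DN^{-2}\le N^{-1}$. If $\ell(\nu)\le\ell_*$, there is no other approximation error. If $\ell(\nu)>\ell_*$, then by \eqref{eq:maurey} there is an additional squared error $\lessapprox2^{-2s\ell_*}/D\le D/N$. The claim follows from \eqref{eq:ls}.
\end{proof}

To bound $\mathcal R_2$, let $\pi$ be the law of $\xi(c)$ under $\mu$, and put
\begin{equation}\label{eq:est}
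\hat F(c)=\sum_{\nu\in\mathcal M}C_0^{\abs\nu}2^{-m\ell(\nu)}\hat H_\nu(\xi(c)).
\end{equation}
By \eqref{eq:test}, Proposition \ref{prop:blocks} and the triangle inequality,
\[
\EE\lVert\hat F-F\rVert^2_{L^2(\mu)}\lessapprox\frac1N\max_{\ell\ge0}2^{-2m\ell+n\min\{\ell,\ell_*\}}=\frac{\max\{1,2^{(n-2m)\ell_*}\}}N=N^{-\min\left\{1,\frac{2m+n+2s}{2n+2s}\right\}} .
\]

To bound $\mathcal R_3$, let the $\xi_\lambda$ be independent and uniform on $[-1,1]$, and keep in \eqref{eq:est} only the terms with $\ell(\nu)\le\ell_*$. The corresponding omitted part of \eqref{eq:test} is uniformly $\lessapprox2^{-(m+s)\ell_*}$. A monomial of degree at most $K$ has at most $2^K$ divisors. Hence $\hat H_\nu-H_\nu$ lies in the span of $\lessapprox2^{n\ell(\nu)}$ orthonormal Legendre polynomials in $\xi$, each bounded by $C^K$. The Cauchy--Schwarz inequality gives
\[
\lVert\hat H_\nu-H_\nu\rVert^2_\infty\lessapprox2^{n\ell(\nu)}\lVert\hat H_\nu-H_\nu\rVert_{L^2(\pi)}^2,
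\]
and therefore
\[
\EE\sup_{c\in\mathcal K_m}\lvert\hat F(c)-F(c)\rvert^2\lessapprox\frac{\max\{1,2^{2(n-m)\ell_*}\}}N+2^{-2(m+s)\ell_*}\lessapprox N^{-\min\left\{1,\frac{m+s}{n+s}\right\}} .
\]

In both cases Proposition \ref{prop:net} turns $\hat F$ into a one-layer network, at the cost of a uniform error $N^{-1}$. Taking $s$ close to $1$ completes the proof of the upper bounds.

\section{A family of equations that are hard to distinguish}\label{sect:lower}

We now prove the lower bounds. The noise in \eqref{eq:label} is generated by the unknown diffusion, so the law of a label might reveal much more than its mean does. We construct equations for which it does not.

\subsection{Deformations of Brownian motion}

Divide the cube $Q=[-\frac34,-\frac14]^n$ into $D=(2h)^{-n}$ cells $Q_i=x_i+[0,h]^n$, where $1/(2h)\in\N$. Fix a nonzero $\chi\in C_c^\infty((0,1)^n)$ and put $\chi_i(x)=\chi((x-x_i)/h)$. For $\theta\in\{-1,1\}^D$ and $\zeta\in[-1,1]^D$, let
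\[
\Phi_\theta(x)=x+\kappa h^3\sum_i\theta_i\nabla\chi_i(x),\qquad c_\zeta=\kappa h^m\sum_i\zeta_i\chi_i .
\]
We choose $\kappa>0$ small, independently of $h$. Then $c_\zeta\in\mathcal K_m$ and
\begin{equation}\label{eq:Phi}
\abs{\Phi_\theta(x)-x}\le h^2,\qquad\abs{\nabla\Phi_\theta-I}\le C\kappa h,\qquad\lvert\nabla^2\Phi_\theta\rvert\le C\kappa .
\end{equation}
Thus $\Phi_\theta$ is a diffeomorphism that maps each cell onto itself and is the identity outside $Q$. By It\^o's formula, $X=\Phi_\theta(W)$ is the diffusion with
\[
a=(\nabla\Phi_\theta)^2\circ\Phi_\theta^{-1},\qquad b=\tfrac12(\Delta\Phi_\theta)\circ\Phi_\theta^{-1}.
\]
As final datum we take, for all $\theta$ and $h$,
\[
\phi(x)=(x^1-2)_+^r/r!,\qquad r=\lceil10(T+1)\rceil,
\]
where $x^1$ is the first coordinate. For small $\kappa$, Assumption \ref{ass} holds by \eqref{eq:Phi}. Note that $\phi(X_T)=\phi(W_T)$. Let $F_\theta$ be the resulting operator, and let $\mu$ be the law of $c_\zeta$ for independent uniform signs $\zeta_i$. Put
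\[
f_i(\theta)=\EE_\zeta[\zeta_iF_\theta(c_\zeta)].
\]

\begin{proposition}\label{prop:sep}
There is $\Delta_h\ge C^{-1}h^{m+n+1}$ with the following properties.
\begin{enumerate}
\item If $\theta$ and $\theta'$ differ only in entry $i$, then $\abs{f_i(\theta)-f_i(\theta')}\ge\Delta_h$.
\item If $\theta$ and $\theta'$ differ in $k$ entries, then $\sup_{\mathcal K_m}\abs{F_\theta-F_{\theta'}}\ge e^{-T}k\Delta_h$.
\end{enumerate}
\end{proposition}

\begin{proof}
The variable $\kappa h^m\int_0^T\chi_i(\Phi_\theta(W_t))\,dt$ depends on $\theta$ only through $\theta_i$. Call it $A_i^{\theta_i}$. Then $A_i^+-A_i^-=\int_0^Tg_i(W_t)\,dt$, where, with $y=(x-x_i)/h$,
\[
g_i(x)=\kappa h^m\bigl[\chi(y+\kappa h\nabla\chi(y))-\chi(y-\kappa h\nabla\chi(y))\bigr]\ge\kappa^2h^{m+1}\abs{\nabla\chi(y)}^2
\]
by Taylor's formula, if $\kappa$ is small. In particular $A_i^+\ge A_i^-$ on every path. The function
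\[
x\mapsto\int_0^T(2\pi t)^{-n/2}e^{-\abs x^2/2t}\,\EE\phi(x+W_{T-t})\,dt
\]
has a positive lower bound on $Q$. Hence
\[
\Delta_h:=\min_i\EE[\phi(W_T)(A_i^+-A_i^-)]\ge C^{-1}h^{m+n+1}.
\]
Averaging over the signs gives
\[
f_i(\theta)=\EE\Bigl[\phi(W_T)\sinh(A_i^{\theta_i})\prod_{l\ne i}\cosh(A_l^{\theta_l})\Bigr].
\]
Since $\sinh'=\cosh\ge1$, we obtain (1).

For (2), take $\zeta=(\theta-\theta')/2$. The exponents in $F_\theta(c_\zeta)$ and $F_{\theta'}(c_\zeta)$ are at least $-T$. Their difference is the sum of $A_i^+-A_i^-$ over the $k$ entries in which $\theta$ and $\theta'$ differ.
\end{proof}

\subsection{The information in one label}

\begin{proposition}\label{prop:KL}
Let $v\in\mathcal V$, and let $\theta,\theta'$ differ only in entry $i$. The Kullback--Leibler divergence between the two laws of the label of $v$ is at most $Ch^{2n+2}(\osc_{Q_i}v)^2$.
\end{proposition}

\begin{proof}
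\emph{Step 1: the label contains an independent factor.} The label vanishes unless $W^1_T>2$. On that event let $\gamma$ be the last time before $T$ at which $W^1=2$. We reveal the event and the pair $(\gamma,W_\gamma)$, whose law does not depend on $\theta$. This can only increase the divergence, so it suffices to bound the conditional divergence uniformly.

We use the last exit decomposition of Brownian motion (see \citealp[Ch.~XII]{RY99}). Conditionally on the revealed data, $(W_t)_{t\le\gamma}$ is a Brownian bridge $Z$ from $0$ to $W_\gamma$, and $W^1_T-2=\sqrt{2(T-\gamma)\mathbf e}$ with an independent standard exponential variable $\mathbf e$. After time $\gamma$ the path stays outside the support of $v$. Observing the label is thus equivalent to observing
\[
e^{2A/r}\mathbf e,\qquad\text{where }A=\int_0^\gamma v(\Phi_\theta(Z_t))\,dt .
\]
This variable has the density $p_\theta(y)=\EE q(A,y)$ on $y>0$, where $q(A,y)=e^{-2A/r}\exp(-ye^{-2A/r})$. By the choice of $r$, we have for $\abs A\le T+1$
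\begin{equation}\label{eq:q}
q(A,y)\ge\tfrac34e^{-5y/4},\qquad\abs{\partial_Aq(A,y)}+\lvert\partial_A^2q(A,y)\rvert\le Ce^{-3y/4}.
\end{equation}
The divergence is at most $\int(p_\theta-p_{\theta'})^2/p_{\theta'}\,dy$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
\abs{p_\theta(y)-p_{\theta'}(y)}\le Ch^{n+1}e^{-3y/4}\osc_{Q_i}v .
\end{equation}

\emph{Step 2: interpolation.} For $\alpha\in[0,1]$ let $w=\alpha\,v\circ\Phi_\theta+(1-\alpha)\,v\circ\Phi_{\theta'}$ and $A_\alpha=\int_0^\gamma w(Z_t)\,dt$. Note that $\abs w\le1$. Let $\varphi_t$ be the density of $Z_t$, and put
\[
\Xi(x)=\EE[\partial_Aq(A_\alpha,y)\mid Z_t=x],\qquad R=\varphi_t\,\Xi .
\]
Differentiating in $\alpha$ gives
\begin{equation}\label{eq:interp}
p_\theta(y)-p_{\theta'}(y)=\int_0^1\int_0^\gamma\int_{Q_i}(v\circ\Phi_\theta-v\circ\Phi_{\theta'})R\,dx\,dt\,d\alpha .
\end{equation}
We claim that for $x,x'\in Q$ with $\abs{x-x'}\le h^2$,
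\begin{equation}\label{eq:R}
\abs{R(x)}\le Ce^{-3y/4},\qquad\abs{R(x)-R(x')}\le Che^{-3y/4}.
\end{equation}

The density $\varphi_t$ is Gaussian with covariance $\sigma^2I$, where $\sigma^2=t(\gamma-t)/\gamma$. Its mean has a nonnegative first coordinate, and so lies at distance at least $1/4$ from $Q$. Hence $\varphi_t$, $\abs{\nabla\varphi_t}$ and $\varphi_t/\sigma$ are bounded on $Q$ by a constant. With \eqref{eq:q}, this gives the first bound.

For the second, let $Z^x$ be the bridge conditioned on $Z_t=x$, and put $\delta=h\sigma^2\le\min\{t,\gamma-t\}$. Let $k_0$ and $k_1$ be the tent functions with peak $1$ at $t$ and supports $[0,\gamma]$ and $[t-\delta,t+\delta]$, respectively. Then $Z^{x'}$ has the law of $Z^x+(x'-x)k_0$. The function $k_0-k_1$ vanishes at $0$, $t$ and $\gamma$, so it is a Cameron--Martin direction for $Z^x$, of norm at most $C\delta^{-1/2}$. The laws of $Z^{x'}$ and $Z^x+(x'-x)k_1$ are therefore within total variation distance
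\[
Ch^2\delta^{-1/2}=Ch^{3/2}/\sigma .
\]
Adding $(x'-x)k_1$ to a path changes $A_\alpha$ by at most $4\delta\le4Th$. By \eqref{eq:q},
\[
\abs{\Xi(x)-\Xi(x')}\le C(h+h^{3/2}/\sigma)e^{-3y/4}.
\]
Together with the bounds on $\varphi_t$, this proves \eqref{eq:R}.

\emph{Step 3: change of variables.} In \eqref{eq:interp} we may replace $v$ by $\bar v=v-v(x_i)$ in the difference that multiplies $R$. For $\Phi\in\{\Phi_\theta,\Phi_{\theta'}\}$ we have $\Phi(Q_i)=Q_i$, and so
\[
\int_{Q_i}(\bar v\circ\Phi-\bar v)R\,dx=\int_{Q_i}(\bar v\circ\Phi)\bigl(R-(R\circ\Phi)\det\nabla\Phi\bigr)dx .
\]
By \eqref{eq:Phi} and \eqref{eq:R}, the right-hand side has modulus at most $Ch^{n+1}e^{-3y/4}\osc_{Q_i}v$. Subtracting the two identities yields \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
We use Assouad's argument (see \citealp[Ch.~2]{Tsybakov09}). Let $\theta,\theta'$ differ only in entry $i$. By Proposition \ref{prop:KL} and the chain rule, the divergence between the two laws of the whole data set is at most $CNh^{2n+2}$, for every design. If the inputs are drawn from $\mu$, then $\osc_{Q_i}v\le Ch^m$ and the divergence is at most $CNh^{2m+2n+2}$. We choose
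\[
h\asymp N^{-1/(2m+2n+2)}\ \text{ for }\mathcal R_1,\qquad h\asymp N^{-1/(2n+2)}\ \text{ for }\mathcal R_2\text{ and }\mathcal R_3,
\]
in such a way that the divergence is at most $1/2$. By Pinsker's inequality, so is the total variation distance.

Given $\hat F$, put $\hat f_i=\EE_\zeta[\zeta_i\hat F(c_\zeta)]$. Proposition \ref{prop:sep}(1) gives
\[
\EE_\theta(\hat f_i-f_i(\theta))^2+\EE_{\theta'}(\hat f_i-f_i(\theta'))^2\ge\Delta_h^2/4 .
\]
We average over $\theta$, sum over $i$ and apply Bessel's inequality, to obtain
\[
\max_\theta\EE_\theta\lVert\hat F-F_\theta\rVert^2_{L^2(\mu)}\ge D\Delta_h^2/8\ge C^{-1}h^{2m+n+2}.
\]
Thus $\mathcal R_1(N)\ge C^{-1}N^{-\rho_1}$ and $\mathcal R_2(N)\ge C^{-1}N^{-(2m+n+2)/(2n+2)}$.

For the uniform error, let $F_{\hat\theta}$ be a member of the family closest to $\hat F$ in the supremum norm on $\mathcal K_m$. On average over $\theta$, each entry of $\hat\theta$ is wrong with probability at least $1/4$. Proposition \ref{prop:sep}(2) and the triangle inequality give
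\[
\max_\theta\EE_\theta\sup_{\mathcal K_m}\lvert\hat F-F_\theta\rvert\ge e^{-T}D\Delta_h/8\ge C^{-1}h^{m+1}.
\]
Hence $\mathcal R_3(N)\ge C^{-1}N^{-(m+1)/(n+1)}$.

It remains to show that $\mathcal R_2$ and $\mathcal R_3$ are at least $C^{-1}N^{-1}$. Take $X=W$ and compare the final data $\phi$ and $e^{-\delta}\phi$, where $0<\delta\le1$. In Step 1 above this replaces $A$ by $A-\delta$. By \eqref{eq:q}, the divergence per label is at most $C\delta^2$. The two operators differ by at least $C^{-1}\delta$ at every $c\in\mathcal K_m$. The same two-point argument, with $\delta$ a small multiple of $N^{-1/2}$, finishes the proof.
\end{proof}

\begin{remark}
If $m\le1$, every $v\in\mathcal K_m$ satisfies $\osc_{Q_i}v\le Ch^m$. The lower bound $C^{-1}N^{-\rho_1}$ then holds for all designs with values in $\mathcal K_m$, including adaptive ones. In this range, any improvement on $\rho_1$ requires training outside the set on which the operator is to be learned.
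\end{remark}

\section{A look at high dimensions}\label{sect:dim}

The constants in Theorem \ref{thm:main} depend on $n$. We end with two simpler estimates in which this dependence is explicit. In both, $X$ may be any continuous process in $\R^n$. The first shows that, for Lipschitz potentials drawn from the test distribution, about $n\varepsilon^{-4}$ labels suffice for a root mean square error $\varepsilon$, up to logarithms.

\begin{proposition}\label{prop:dim}
Suppose that $\EE\exp(\abs{\phi(X_T)}^q)\le\Gamma$ for some $q,\Gamma>0$. For $N\ge3$ inputs drawn from any measure $\mu$ on $\mathcal K_1$, there is a least squares estimator with
\[
\EE\lVert\hat F-F\rVert^2_{L^2(\mu)}\le C\sqrt{n/N}\,(\log nN)^{2+2/q},
\]
where $C$ depends only on $T$, $q$ and $\Gamma$.
\end{proposition}

\begin{proof}
Let $U_1,U_2,\dots$ be independent and uniform on $[0,T]$, and independent of $X$. Then
\[
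F(c)=\sum_{k\le\lceil\log N\rceil}\frac{T^k}{k!}\EE\bigl[\phi(X_T)c(X_{U_1})\cdots c(X_{U_k})\bigr]+O(N^{-1}).
\]
A product vanishes if one of its points lies outside $[-1,1]^n$. Otherwise we move the points to a $1/N$-net of this cube with at most $(3\sqrt nN)^n$ elements, which adds an error $O(N^{-1})$. The result is a polynomial $p$ in the values of $c$ on the net, with $\abs p_1\le C$.

We may assume $N\ge n$, as $F$ is bounded. Put $D=\lceil\sqrt{N/n}\rceil$. As candidates, take the polynomials in these values with degree at most $\lceil\log N\rceil$, at most $D$ terms, coefficients in $N^{-2}\mathbb Z$ and $\abs{\,\cdot\,}_1\le C$. The logarithm of their number is at most $CDn\log^2(nN)$. By \eqref{eq:maurey}, one of them has squared error at most $C/D$. Clipping the labels at $B=C(\log N)^{1/q}$ changes their conditional mean by $O(N^{-1})$. Now apply \eqref{eq:ls}.
\end{proof}

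No larger power of $1/N$ is valid in all dimensions. Indeed, the equations of Section \ref{sect:lower} satisfy the hypothesis with $q=1/r$ and $\Gamma=\Gamma(T)$, and $\rho_1\to1/2$ as $n\to\infty$.

The second estimate concerns the Hilbert spaces used by \citet{BDG24}. If complex Gaussian training potentials are admitted, which $\mathcal V$ excludes, the Monte Carlo rate holds without any loss. The estimator has one layer of complex exponential neurons whose output weights are the labels divided by $N$. It is a sampled form of the reproducing formula of \citet{Bargmann61}.

\begin{proposition}\label{prop:complex}
Let $m>n/2$, let $(e_k)$ be a real orthonormal basis of $H=W^{m,2}(\R^n)$, and let $S$ be the norm of the embedding of $H$ into $L^\infty$. Let $z_{ik}$ be independent standard complex Gaussian variables, and let $Y_i$ be the label of $v_i=\sum_kz_{ik}e_k$. If $\EE\phi(X_T)^2<\infty$, then for each real $c\in H$ the estimator
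\[
\hat F(c)=\frac1N\sum_{i=1}^NY_i\exp\Bigl(\sum_k\overline{z_{ik}}\,\langle c,e_k\rangle_H\Bigr)
\]
is unbiased and satisfies
\[
\EE\lvert\hat F(c)-F(c)\rvert^2\le\frac{\EE\phi(X_T)^2}N\exp\bigl((ST+\norm c_H)^2\bigr).
\]
\end{proposition}

\begin{proof}
Since $m>n/2$, the Gaussian fields $v_i$ have continuous versions. Condition on the path, and put $o_k=\int_0^Te_k(X_t)\,dt$ and $c_k=\langle c,e_k\rangle_H$. Then $\sum_ko_k^2\le S^2T^2$ and $\sum_ko_kc_k=\int_0^Tc(X_t)\,dt$. Each summand equals $\phi(X_T)\prod_k\exp(z_ko_k+\bar z_kc_k)$. For a standard complex Gaussian variable $z$,
\[
\EE e^{zo_k+\bar zc_k}=e^{o_kc_k},\qquad\EE\lvert e^{zo_k+\bar zc_k}\rvert^2=e^{(o_k+c_k)^2}.
\]
Multiplying over $k$ and averaging over the path gives both claims.
\end{proof}

Several questions remain. We do not know whether the factor $N^\varepsilon$ in Theorem \ref{thm:main} can be removed. The lower bounds use the boundedness of the training potentials, so larger amplitudes may allow better exponents in the cases where $\rho_2$ or $\rho_3$ is below one. We have also counted labels only, and not the cost of simulating paths or of minimising the loss. For Lipschitz potentials on the line, the exponents are $\rho_1=5/6$ and $\rho_2=\rho_3=1$. It would be of interest to see at which sample sizes the design \eqref{eq:design} begins to pay off in the pricing applications that \citet{BDG24} propose.

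\begin{thebibliography}{99}

\bibitem[Bachmayr et al.(2017)]{BCM17} Bachmayr, M., Cohen, A. and Migliorati, G. (2017), `Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients', \emph{ESAIM: M2AN} \textbf{51}. arXiv:1509.07045.

\bibitem[Bargmann(1961)]{Bargmann61} Bargmann, V. (1961), `On a Hilbert space of analytic functions and an associated integral transform, Part I', \emph{Comm. Pure Appl. Math.} \textbf{14}.

\bibitem[Barron(1993)]{Barron93} Barron, A. R. (1993), `Universal approximation bounds for superpositions of a sigmoidal function', \emph{IEEE Trans. Inform. Theory} \textbf{39}.

\bibitem[Beck et al.(2021)]{Beck21} Beck, C., Becker, S., Grohs, P., Jaafari, N. and Jentzen, A. (2021), `Solving the Kolmogorov PDE by means of deep learning', \emph{J. Sci. Comput.} \textbf{88}.

\bibitem[Benth et al.(2023)]{BDG23} Benth, F. E., Detering, N. and Galimberti, L. (2023), `Neural networks in Fr\'echet spaces', \emph{Ann. Math. Artif. Intell.} \textbf{91}.

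\bibitem[Benth et al.(2024)]{BDG24} Benth, F. E., Detering, N. and Galimberti, L. (2024), `Structure-informed operator learning for parabolic partial differential equations', arXiv:2411.09511.

\bibitem[Berner et al.(2020a)]{BDGr20} Berner, J., Dablander, M. and Grohs, P. (2020a), `Numerically solving parametric families of high-dimensional Kolmogorov partial differential equations via deep learning', \emph{Adv. Neural Inf. Process. Syst.} \textbf{33}.

\bibitem[Berner et al.(2020b)]{BGJ20} Berner, J., Grohs, P. and Jentzen, A. (2020b), `Analysis of the generalization error: empirical risk minimization over deep artificial neural networks overcomes the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations', \emph{SIAM J. Math. Data Sci.} \textbf{2}.

\bibitem[Brugiapaglia et al.(2026)]{BFN26} Brugiapaglia, S., Franco, N. R. and Nelsen, N. H. (2026), `A short tour of operator learning theory: convergence rates, statistical limits, and open questions', arXiv:2603.00819.

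\bibitem[Cai and Hall(2006)]{CH06} Cai, T. T. and Hall, P. (2006), `Prediction in functional linear regression', \emph{Ann. Statist.} \textbf{34}.

\bibitem[Debussche and Romito(2014)]{DR14} Debussche, A. and Romito, M. (2014), `Existence of densities for the 3D Navier--Stokes equations driven by Gaussian noise', \emph{Probab. Theory Related Fields} \textbf{158}.

\bibitem[de Hoop et al.(2023)]{dHKNS23} de Hoop, M. V., Kovachki, N. B., Nelsen, N. H. and Stuart, A. M. (2023), `Convergence rates for learning linear operators from noisy data', \emph{SIAM/ASA J. Uncertain. Quantif.} \textbf{11}.

\bibitem[Fournier and Printems(2010)]{FP10} Fournier, N. and Printems, J. (2010), `Absolute continuity for some one-dimensional processes', \emph{Bernoulli} \textbf{16}.

\bibitem[Gy\"orfi et al.(2002)]{GKKW02} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002), \emph{A Distribution-Free Theory of Nonparametric Regression}, Springer.

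\bibitem[Heinrich(2001)]{Heinrich01} Heinrich, S. (2001), `Multilevel Monte Carlo methods', in \emph{Large-Scale Scientific Computing}, Lecture Notes in Comput. Sci. 2179, Springer.

\bibitem[Hoang et al.(2026)]{HWZ26} Hoang, L. D., Wang, S. and Zech, J. (2026), `Minimax operator learning for holomorphic maps between Hilbert spaces', arXiv:2610.07295.

\bibitem[Kovachki et al.(2024)]{KLM24} Kovachki, N. B., Lanthaler, S. and Mhaskar, H. (2024), `Data complexity estimates for operator learning', arXiv:2405.15992.

\bibitem[Li and Zhang(2026)]{LZ26} Li, Y. and Zhang, G. (2026), `Nearly optimal Kolmogorov widths under holomorphic mappings', arXiv:2608.05581.

\bibitem[Liu(2026)]{Liu26} Liu, Y. (2026), `Sharp minimax rates for learning Lipschitz operators under product measures', arXiv:2612.00555.

\bibitem[Menozzi et al.(2021)]{MPZ21} Menozzi, S., Pesce, A. and Zhang, X. (2021), `Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift', \emph{J. Differential Equations} \textbf{272}.

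\bibitem[Meyer(1992)]{Meyer92} Meyer, Y. (1992), \emph{Wavelets and Operators}, Cambridge University Press.

\bibitem[Reinhardt et al.(2024)]{RWZ24} Reinhardt, N., Wang, S. and Zech, J. (2024), `Statistical learning theory for neural operators', arXiv preprint.

\bibitem[Revuz and Yor(1999)]{RY99} Revuz, D. and Yor, M. (1999), \emph{Continuous Martingales and Brownian Motion}, 3rd edn, Springer.

\bibitem[Tepakbong et al.(2026)]{Tepakbong26} Tepakbong, N., Hu, H., Liu, C. and Zhou, X. (2026), `Taming the loss landscape of PINNs with noisy Feynman--Kac supervision: operator preconditioning and non-asymptotic error bounds', arXiv:2606.00643.

\bibitem[Tsybakov(2009)]{Tsybakov09} Tsybakov, A. B. (2009), \emph{Introduction to Nonparametric Estimation}, Springer.

\end{thebibliography}

\end{document}
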